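# Monotone $k$-Submodular Function Maximization with Unreliable Selections

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone submodular function can be maximized under a size constraint within a factor of $1-1/e$. For monotone $k$-submodular functions, where each selected element also receives one of $k$ labels, the best factor tends to $1/2$. We ask whether this loss persists when each selection takes effect only with probability $p$, as with sensors that may fail. It turns out that failures make the problem easier. For every $k$ and $p$, we determine the optimal approximation ratio under the total size constraint, by a polynomial-time algorithm and a matching exponential query lower bound. As $k\to\infty$, this ratio tends to $1-(1+\gamma^2)e^{-\gamma}/2$, where $\gamma=\min\{1/p-1,1\}$. In particular, the loss disappears at $p=1/2$. Under individual size constraints with $p\le 1/2$, we raise the ratio from $1/3$ to $\max\{1/2,\,1-1/e-2\sqrt p\}-\epsilon$.

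## 1 Introduction

Many selection problems ask both which elements to use and how to use each one. A solution is then a vector $\boldsymbol s\in\{0,1,\dots,k\}^V$, where $\boldsymbol s(v)$ is the label of $v$ and $0$ means unselected. Monotone $k$-submodular functions are the objectives on such vectors whose marginal gains are non-negative and diminishing. Ohsaka and Yoshida [13] showed that greedy algorithms achieve the ratio $1/2$ when the number of selected elements is bounded (the *total size constraint*), and $1/3$ when each label has its own budget (the *individual size constraint*).

Their model assumes that every selection takes effect. In both of their motivating applications, it may not:

**Influence maximization:** A person who is given an item on one of $k$ topics may ignore it and start no cascade (cf. [8]).

**Sensor placement:** A sensor of one of $k$ kinds may fail after it is installed (cf. [9]).

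Fix $p\in(0,1]$. Let $\boldsymbol s_p$ be obtained from $\boldsymbol s$ by keeping each selected element independently with probability $p$. Given a value oracle for $f$, we want to maximize
$$f_p(\boldsymbol s):=\mathbf E[f(\boldsymbol s_p)].$$
The function $f_p$ is again monotone $k$-submodular, so the known guarantees apply. Are they still the best possible?

When $k=1$, failures leave the optimal ratio at $1-1/e$. For larger $k$ there is a second source of loss: an element with a wrong label cannot also take the right one. An unreliable wrong label, however, occupies its element only part of the time. We determine exactly how much this helps.

**Our contributions:** For $k\ge2$, let
$$\theta=1-\frac1k,\qquad \gamma=\min\Big\{\frac1p-1,\ \theta\Big\},\qquad r_0=1-\frac{\gamma}{k-1},$$
$$\beta_k(p)=1-r_0^{\,k}\,\frac{\theta+(\gamma/r_0)^{1+\theta}}{1+\theta},\qquad \alpha_k(p)=\min\Big\{1-\frac1e,\ \beta_k(p)\Big\}.$$
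We show that $\alpha_k(p)$ is the optimal ratio under the total size constraint. The ratio $\alpha_k(p)-\epsilon$ is achievable in time polynomial in $n=|V|$, $k$ and $1/\epsilon$, whereas $\alpha_k(p)+\epsilon$ requires exponentially many evaluations of $f$. The table gives some values, with $\star$ standing for $1-1/e\approx0.632$.

| | $p=1$ | $0.95$ | $0.9$ | $0.8$ | $0.7$ | $\le0.5$ |
|---|---|---|---|---|---|---|
| $k=3$ | 0.600 | 0.626 | $\star$ | $\star$ | $\star$ | $\star$ |
| $k=5$ | 0.556 | 0.581 | 0.604 | $\star$ | $\star$ | $\star$ |
| $k=10$ | 0.526 | 0.551 | 0.574 | 0.613 | $\star$ | $\star$ |
| $k\to\infty$ | 0.500 | 0.524 | 0.547 | 0.586 | 0.614 | $\star$ |

Thus, for large $k$, a failure rate of 20% already recovers about two thirds of the gap between $1/2$ and $1-1/e$. To our knowledge, the best published guarantee for every entry is $1/2$.

For the individual size constraint, with arbitrary $k$, arbitrary budgets and $p\le1/2$, we obtain the ratio $\max\{1/2,\,1-1/e-2\sqrt p\}-\epsilon$. This is optimal in the limit $p\to0$.

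**Related work:** Without constraints or failures, Iwata, Tanigawa and Yoshida [7] achieved $k/(2k-1)$, and Chen [3] recently proved this optimal. The function $\beta_k$ equals their constant at $p=1$. For $p\le k/(2k-1)$ it equals $1-(1-1/k)^k$, the optimal ratio for submodular welfare with $k$ players [4, 11]. Our hard instances interpolate between those of [3] and [11].

If $f$ extends to a monotone submodular function on element–label pairs, as the two objectives tested in [13] do, then $1-1/e$ is already achievable under the total size constraint [2]. We assume no such extension. Zheng et al. [16] study objectives that are only close to $k$-submodular, a form of noise that weakens the guarantees.

We use the multilinear extension and rounding of Zhou, Huang and Wang [17], and a moving comparison point as in [7, 13, 17]. The reduction to online linear optimization through a rule applied to each element follows Aggarwal [1], who treats non-monotone functions, and Pedramfar and Aggarwal [14]. Our rule begins like measured continuous greedy [4]. The main new step is to continue it after labels start to obstruct one another, and to prove that it stays within the budget.

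**Organization:** Section 2 introduces the continuous extension. Sections 3 and 4 give algorithms for the total and the individual size constraints. Section 5 proves the lower bound, and Section 6 concludes. Deferred proofs are in Appendices A and B.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, $a_+=\max\{a,0\}$, and $|x|=\sum_i x_i$. We identify a solution with its set of pairs $(v,i)$, and $\mathbf 1_{\boldsymbol s}\in\{0,1\}^{V\times[k]}$ is its indicator vector. For $v$ unselected in $\boldsymbol s$, let $\Delta_{v,i}f(\boldsymbol s)$ be the gain from giving $v$ the label $i$. The following is the monotone case of a characterization by Ward and Živný.

**Theorem 2.1** ([15])**.** *A function $f$ is monotone $k$-submodular if and only if $\Delta_{v,i}f(\boldsymbol s)\ge\Delta_{v,i}f(\boldsymbol s')\ge0$ whenever $\boldsymbol s\subseteq\boldsymbol s'$ and $v$ is unselected in $\boldsymbol s'$.*

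Throughout, $f$ is non-negative and monotone $k$-submodular. Consider $y\in\mathbb R_+^{V\times[k]}$ whose blocks $y_v\in\mathbb R_+^k$ satisfy $|y_v|\le1/p$. Let $X$ be the random solution that, independently for each $v$, gives $v$ the label $i$ with probability $py_{v,i}$. Define $G(y)=\mathbf E[f(X)]$, so that $G(\mathbf 1_{\boldsymbol s})=f_p(\boldsymbol s)$. The benefit of failures is that $G$ is defined beyond $|y_v|\le1$.

The function $G$ is affine in each block, and
$$\partial_{v,i}G(y)=p\,\mathbf E[\Delta_{v,i}f(X^{-v})],\tag{1}$$
where $X^{-v}$ is $X$ with $v$ unselected. If $y\le y'$, the random solutions can be coupled so that $X\subseteq X'$. Hence
$$\nabla G(y)\ge\nabla G(y')\ge0,\qquad G(y')\le G(y)+\langle\nabla G(y),y'-y\rangle.\tag{2}$$

Let $\boldsymbol o$ be an optimal feasible solution for $f_p$, and let $\mathrm{OPT}=f_p(\boldsymbol o)$. We may assume that all budgets are positive. Then $U:=p\max_{v,i}\Delta_{v,i}f(\mathbf 0)$ is at most $\mathrm{OPT}$, and it bounds every sample in (1). We assume $U>0$, since otherwise $f$ is constant.

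Finally, let $r(u)=\min\{1-u/k,\ 1+\gamma-u\}$. Its two pieces meet at $u=\gamma/\theta$, where $r=r_0$. Integrating over each piece gives
$$\beta_k(p)=\int_0^1\exp\Big(-\theta\int_0^u\frac{d\tau}{r(\tau)}\Big)du.\tag{3}$$
Since $r$ is nondecreasing in $\gamma$, we have $\beta_k(p)\ge\beta_k(1)=k/(2k-1)$.

## 3 Maximizing $f_p$ with the Total Size Constraint

In this section at most $B$ elements may be selected. We show the following.

**Theorem 3.1.** *For $k\ge2$, $p\in(0,1]$ and $\epsilon\in(0,1/4)$, Algorithm 1 outputs a feasible $\boldsymbol s$ with $\mathbf E[f_p(\boldsymbol s)]\ge(\alpha_k(p)-3\epsilon)\mathrm{OPT}$ in time polynomial in $n$, $k$ and $1/\epsilon$.*

### 3.1 An algorithm based on schedules

Define $c$ by $c+1=1/(\alpha_k(p)-\epsilon)$. Since $\alpha_k(p)\le1-1/e$, we have $(c+1)/c\le e$. Let
$$P=\Big\{x\in\mathbb R_+^{V\times[k]}:\ |x_v|\le1\ \text{for all } v,\ \ \sum_v|x_v|\le B\Big\}.$$

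The algorithm maintains a guess $x\in P$ for $\mathbf 1_{\boldsymbol o}$, and converts each block of the guess into a path. An *$\eta$-schedule* for a block $x\in\mathbb R_+^k$ with $|x|\le1$ is a pair of nondecreasing Lipschitz maps $y,b:[0,1]\to\mathbb R_+^k$, with $y(0)=b(0)=0$, such that for every $i$ and almost every $t$:

- (S1) $|y(1)|\le|x|$;
- (S2) $|y|-y_i-\gamma\le b_i\le1-y_i$;
- (S3) $x_i\,[\,1-y_i-b_i+(1-t)b_i'\,]\le(c+t)y_i'+\eta(y_i'+b_i')$.

Here $y$ is the fractional solution being built. The quantity $b_i$ is the amount of label $i$ that an optimal solution gives up to make room for the other labels.

**Lemma 3.2.** *For every block $x$ and integer $L\ge1$, there is a $(2/L)$-schedule that is linear on each interval $[(j-1)/L,\,j/L]$.*

We prove this in Section 3.2. Such a schedule can be found by linear programming. The unknowns are the values at the grid points, and it suffices to impose (S2) and (S3) at both ends of each interval.

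---

**Algorithm 1** Scheduled-Ascent-TS

**Input:** an oracle for $f$, a budget $B$, and parameters $p$ and $\epsilon$.
**Output:** a solution with at most $B$ selected elements.

1. Set $L\leftarrow\lceil2kn/\epsilon\rceil$, $K\leftarrow\lceil kn^2(L+1)^2/\epsilon^2\rceil$ and $x\leftarrow0$.
2. **for** $j=1$ to $K$ **do**
   - For each $v$, find a schedule $(y_v,b_v)$ for $x_v$ as in Lemma 3.2. Set $y^{(j)}\leftarrow y(1)$.
   - Draw $t\in[0,1]$ uniformly, and draw the random solution $X$ associated with $y(t)$.
   - For all $v,i$, set $\hat w_{v,i}\leftarrow p\,\Delta_{v,i}f(X^{-v})\,[\,1-y_{v,i}(t)-b_{v,i}(t)+(1-t)b'_{v,i}(t)\,]$.
   - Replace $x$ by the Euclidean projection of $x+\hat w/\big((L+1)U\sqrt{kK}\big)$ onto $P$.
3. **return** a rounding of $y^{(j)}$ for a uniformly random $j\in[K]$.

---

We round $y\in P$ as in [17]. First draw a label for each $v$ with $y_v\ne0$, using the probabilities $y_{v,i}/|y_v|$. With the labels fixed, $f_p$ is a submodular function of the selected set. Its multilinear extension at $(|y_v|)_v$ has mean $G(y)$ over the choice of labels. Randomized pipage rounding [2] then selects at most $B$ elements without loss in expectation.

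*Proof of Theorem 3.1.* Fix an iteration, and write $g(t)=\nabla G(y(t))$. Let $z(t)$ be obtained from $y(t)$ by replacing each coordinate $(v,i)\in\boldsymbol o$ with $1-b_{v,i}(t)$. By (S2), we have $z(t)\ge y(t)$ and $|z_v(t)|\le1+\gamma\le1/p$. Also $z(0)=\mathbf 1_{\boldsymbol o}$.

Only the coordinates of $z$ in $\boldsymbol o$ can decrease. By (2),
$$\frac{d}{dt}G(z(t))\ge-\sum_{(v,i)\in\boldsymbol o}g_{v,i}(t)\,b'_{v,i}(t).$$
Integrate up to time $\tau$, and apply (2) to $y(\tau)\le z(\tau)$:
$$\mathrm{OPT}\le G(y(\tau))+\sum_{(v,i)\in\boldsymbol o}\Big[\big(1-y_{v,i}(\tau)-b_{v,i}(\tau)\big)g_{v,i}(\tau)+\int_0^\tau g_{v,i}\,db_{v,i}\Big].$$
Let $w$ be the expectation of $\hat w$ given $x$. Averaging over $\tau\in[0,1]$ and using (1), we get
$$\mathrm{OPT}\le G(0)+\int_0^1(1-t)\langle g,y'\rangle\,dt+\langle w,\mathbf 1_{\boldsymbol o}\rangle.$$
On the other hand, multiplying (S3) by $g_{v,i}\in[0,U]$, integrating and summing gives
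$$\langle w,x\rangle\le\int_0^1(c+t)\langle g,y'\rangle\,dt+\frac{2kn}{L}U.$$
The two integrals add up to $(c+1)(G(y(1))-G(0))$. Since $G(0)\ge0$,
$$\mathrm{OPT}\le(c+1)G(y(1))+\langle w,\mathbf 1_{\boldsymbol o}-x\rangle+\epsilon U.\tag{4}$$

Now we use the regret bound for projected gradient ascent [18]. If the comparator is within distance $D$ of the starting point, the gradients have norm at most $W$, and the step size is $D/(W\sqrt K)$, then the average regret is at most $DW/\sqrt K$. Here $D=\sqrt n$, and $W=(L+1)U\sqrt{kn}$ because $b'_{v,i}\le L$. So the average of $\langle\hat w,\mathbf 1_{\boldsymbol o}-x\rangle$ over the iterations is at most $\epsilon U$.

Averaging (4) and taking expectations gives $(c+1)\mathbf E[G(y^{(j)})]\ge(1-2\epsilon)\mathrm{OPT}$. By (S1), each $y^{(j)}$ lies in $P$, so it can be rounded. The resulting ratio is at least $(1-2\epsilon)(\alpha_k(p)-\epsilon)\ge\alpha_k(p)-3\epsilon$. $\square$

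### 3.2 Existence of schedules

Fix a block $x$ and let $\rho=|x|$. If $\rho=0$ we take $y=b=0$, so assume $\rho>0$. Write $s=|y|$ and set
$$b_i=(s-y_i-\rho\gamma)_+.$$
Then (S2) holds as long as $s\le1$. Call label $i$ *blocked* if $s-y_i\ge\rho\gamma$. Starting from $y=0$, we impose (S3) with equality and $\eta=0$:
$$(c+t)\,dy_i=x_i\,[\,(1-y_i-b_i)\,dt+M\,db_i\,],\tag{5}$$
where $M=1-t$. While the set $J$ of blocked labels is fixed, this says
$$y_i'=\frac{x_i(1-y_i)}{c+t}\quad(i\notin J),\qquad y_i'=\frac{x_i(1-y_i-b_i+Ms')}{c+t+x_iM}\quad(i\in J).$$
Summing over $i$ determines $(1-\Gamma)s'$, where
$$\Gamma=\sum_{i\in J}\frac{x_iM}{c+t+x_iM},$$
and shows that $(1-\Gamma)s'$ is positive while $s<\rho$.

If $\Gamma<1$, we therefore have a linear differential equation whose solution has $s'>0$ and $y',b'\ge0$. Moreover, $\Gamma$ does not increase until $J$ changes, and $J$ only grows. So the solution continues as a Lipschitz curve until $t=1$, or $s=\rho$, or $\Gamma\ge1$. We will exclude the last two events.

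If $\Gamma\ge1$ occurs, we prolong the curve for the sake of argument. Freeze $t$, and choose $M\in(0,1-t]$ so that $\Gamma=1$. Let $dy_i/ds=x_iM/(c+t+x_iM)$ for $i\in J$, and $dy_i/ds=0$ otherwise. Whenever $J$ grows, lower $M$ to keep $\Gamma=1$. Equation (5) continues to hold, now with $dt=0$.

Hence either event yields a curve, parametrized by all $s\in[0,\rho)$, that satisfies (5) with $0\le M\le1-t$. Call it an *exhausting curve*. To rule it out, define
$$\bar r(s)=\min\Big\{1-\frac sk,\ 1+\rho\gamma-s\Big\},\qquad h(s)=\exp\Big(-\Big(\frac1\rho-\frac1k\Big)\int_0^s\frac{d\tau}{\bar r(\tau)}\Big),$$
$$\Phi(s)=\frac1\rho\int_0^sh,\qquad \varphi_i(s)=h(s)\big(1-y_i(s)-b_i(s)\big)+\int_0^sh\,db_i.$$

The next two lemmas are proved in Appendix A. The first says that the worst mass $\rho$ is either vanishing or full. The second says that the worst way to divide this mass among the labels is uniformly.

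**Lemma 3.3.** $\Phi(\rho)\ge\alpha_k(p)$.

**Lemma 3.4.** *On an exhausting curve, $\Phi(s)+\sum_i(x_i/\rho)\,\varphi_i(s)\le1$ for all $s<\rho$.*

*Proof of Lemma 3.2.* Suppose that there is an exhausting curve. Put
$$E(s)=\Phi(s)+\sum_i\frac{x_i}\rho\int_0^sh\,db_i,\qquad F(s)=\sum_i\frac{x_i}\rho\,h(s)(1-y_i-b_i)\ge0.$$
Lemma 3.4 says that $E+F\le1$. Multiply (5) by $h/\rho$, sum over $i$, and add $(1-t)\,d\Phi$ to both sides. As $M\le1-t$, we obtain $(c+1)\,d\Phi\le(1-t)\,dE+F\,dt$. Integration by parts along the curve gives
$$(c+1)\Phi(s)\le(1-t(s))E(s)+\int(E+F)\,dt\le1.$$
Letting $s\to\rho$ yields $\Phi(\rho)\le\alpha_k(p)-\epsilon$, contrary to Lemma 3.3. Thus the solution reaches $t=1$ with $s<\rho$, and it is a $0$-schedule.

Now interpolate it linearly between the grid points. This preserves (S1) and (S2). Consider one interval, on which $y_i$ and $b_i$ increase by $Y$ and $Z$. Within it, $t$ varies by at most $1/L$ and $y_i+b_i$ varies by at most $Y+Z$. Integrating (5) over the interval therefore shows that, at each $t$ in it, the interpolant satisfies
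$$x_i\Big[\frac{1-y_i-b_i}{L}+(1-t)Z\Big]\le(c+t)Y+\frac{2(Y+Z)}L.$$
Multiplying by $L$ gives (S3) with $\eta=2/L$. $\square$

## 4 Maximizing $f_p$ with the Individual Size Constraint

In this section, label $i$ may be used at most $B_i$ times. When $p\le1/2$, the function $G$ is defined on the sum of any two solutions, even if their labels conflict. This lets us use exchange arguments developed for submodular matching [5, 10].

An *$\ell$-swap* adds at most $\ell$ pairs and removes at most $\ell+1$ pairs while preserving feasibility. We run local search with such swaps on each of the potentials
$$\Psi_0(\boldsymbol s)=f_p(\boldsymbol s)-f(\mathbf 0),\qquad \Psi_1(\boldsymbol s)=\int_0^1\frac{e^t}{t}\big(G(t\mathbf 1_{\boldsymbol s})-G(0)\big)\,dt.$$
The second is the potential of Filmus and Ward [6].

**Theorem 4.1.** *Let $p\le1/2$ and $\epsilon\in(0,1)$. For arbitrary $k$ and budgets, local search runs in time $(kn)^{O(1/\epsilon)}$ and, with high probability, achieves the ratio $1/2-\epsilon$ using $\Psi_0$ and the ratio $1-1/e-2\sqrt p-\epsilon$ using $\Psi_1$.*

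The second bound holds because, for small $p$, two pairs in the same swap rarely take effect together. The proof is in Appendix B.

## 5 A Matching Lower Bound

**Theorem 5.1.** *Fix $k\ge2$, $p\in(0,1]$ and $\epsilon>0$. Under either size constraint, any randomized algorithm with expected approximation ratio $\alpha_k(p)+\epsilon$ for $f_p$ makes $2^{\Omega(n)}$ evaluations of $f$ in the worst case.*

We hide a solution at random, and let $f$ depend only on the numbers of correct and wrong selections, as in [3, 7, 11, 12].

### 5.1 A function of two variables

Fix an integer $m\ge2$ and $D\in[1,\infty]$. Let $\vartheta=1-1/m$ and $\delta\in(0,\vartheta)$. In this section we redefine
$$r(u)=\min\Big\{1-\frac um,\ D-u\Big\},\qquad h(u)=\exp\Big(-\vartheta\int_0^u\frac{d\tau}{r(\tau)}\Big),\qquad \Phi(u)=\int_0^uh.$$
We set $h=0$ from the zero of $r$ onward, so $h$ is continuous and nonincreasing.

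On the domain $0\le a\le1+\delta$, $b\ge0$, $a+b\le D$, put
$$u=\frac{b+\delta}{\vartheta},\qquad d=a+b-u=a-\delta-\frac um,\qquad H(a,b)=\begin{cases}\Phi(a+b)&\text{if }d\le0,\\ \Phi(u)+d\,h(u)&\text{if }d>0.\end{cases}$$
For $D=1$, this is Chen's function [3] up to scaling. The two expressions for $d$ show that $d\le r(u)$. Also, $d\le0$ is equivalent to $a\le(a+b)/m+\delta$.

**Lemma 5.2.** *Both partial derivatives of $H$ lie in $[0,1]$ and are nonincreasing in both variables.*

*Proof.* Where $d\le0$, both equal $h(a+b)$. Where $d>0$, the identity $h'=-\vartheta h/r$ gives
$$H_a=h(u),\qquad H_b=h(u)\Big(1-\frac d{r(u)}\Big)\in[0,h(u)].$$
The formulas agree at $d=0$, so the derivatives are continuous. All the claims are now immediate, except that $H_b$ is nonincreasing in $b$ where $d>0$. At fixed $a$,
$$\frac{\partial H_b}{\partial u}=\frac h{r^2}\Big[(-\vartheta-r')(r-d)+r\Big(r'+\frac1m\Big)\Big].$$
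The bracket equals $(1/m-\vartheta)(r-d)$ if $r'=-1/m$, and $(r-d)/m-\vartheta r$ if $r'=-1$. Both are non-positive because $\vartheta\ge1/m$. $\square$

### 5.2 The hard instances

*Proof of Theorem 5.1.* Let $B$ be a large multiple of $k$, and draw $\sigma_1,\dots,\sigma_B\in[m]$ independently and uniformly. We use two families.

- **Hidden labels.** Take $m=k$, $D=1/p$ and $V=[B]$. The pair $(v,i)$ is *correct* if $i=\sigma_v$. The total budget is $B$, or every individual budget is $B$. By (3), $\Phi(1)=\beta_k(p)$.
- **Hidden elements.** Take a large constant $m$, $D=\infty$ and $V=[B]\times[m]$. A pair is *correct* if its element has the form $(j,\sigma_j)$. The total budget is $B$, or every individual budget is $B/k$. Here $\Phi(1)=1-(1-1/m)^m$, which tends to $1-1/e$.

For a solution $\boldsymbol s$, let $a$ and $b$ be its numbers of correct and wrong pairs, each divided by $pB$. Define
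$$f(\boldsymbol s)=H(\min\{a,1+\delta\},\,b).$$
By Lemma 5.2, the marginal gains of $f$ are non-negative and diminishing. So $f$ is monotone $k$-submodular.

Some feasible solution consists of $B$ correct pairs. After failures it has $b=0$ and $\mathbf E|a-1|\le(pB)^{-1/2}$. Since $H(1,0)\ge h(\delta/\vartheta)$,
$$\mathrm{OPT}\ge h(\delta/\vartheta)-(pB)^{-1/2}.\tag{6}$$

Now fix any $\boldsymbol s$ independent of $\sigma$. Its number of correct pairs is a sum of $B$ independent indicators with total mean $|\boldsymbol s|/m$. By Hoeffding's inequality, except with probability $e^{-2\delta^2p^2B}$, we have $a\le(a+b)/m+\delta$. In that case
$$f(\boldsymbol s)=\bar f(\boldsymbol s):=\Phi\big(|\boldsymbol s|/(pB)\big).$$
This is immediate if $a\le1+\delta$. If $a>1+\delta$, then $u>m$ and $1+\delta+b=1+\vartheta u>m$, so both sides equal the maximum of $\Phi$.

Run an algorithm that makes at most $Q$ queries on $\bar f$, apply failures to its output, and treat the result as one more query. These $Q+1$ solutions are independent of $\sigma$. Except with probability $(Q+1)e^{-2\delta^2p^2B}$, the functions $f$ and $\bar f$ agree on all of them, and then the run on $f$ is identical. Since $\Phi$ is concave and nondecreasing, and $f\le1/p$ on feasible solutions, the output $\boldsymbol s$ on $f$ satisfies
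$$\mathbf E[f_p(\boldsymbol s)]\le\Phi(1)+(Q+1)e^{-2\delta^2p^2B}/p.$$
For small $\delta$ and large $B$, the right side of (6) is arbitrarily close to $1$. Hence exceeding the ratio $\Phi(1)$ by a constant requires $Q=2^{\Omega(B)}=2^{\Omega(n)}$. The two families give the two terms of $\alpha_k(p)$. $\square$

The second family ignores labels, so it also shows that $1-1/e$ remains optimal for $k=1$.

## 6 Conclusions

We determined the optimal ratio for monotone $k$-submodular maximization under the total size constraint when selections succeed independently with probability $p$. The additional difficulty caused by labels shrinks as $p$ decreases, and it vanishes for every $k$ once $p\le1/2$. For the individual size constraint, our bounds meet only as $p\to0$. We do not know whether some fixed $p>0$ already permits the ratio $1-1/e-\epsilon$ for arbitrary $k$ and budgets.

# A Proofs from Section 3

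## A.1 Proof of Lemma 3.3

Substitute $s=\rho u$ and put $\lambda=\theta\rho/(1-\rho/k)\in[0,1]$. Since $\bar r(\rho u)=1-\rho+\rho r(u)$, with $r$ as in Section 2, we have $\Phi(\rho)=A(\lambda)$, where
$$A(\lambda)=\int_0^1\psi(u)\,du,\qquad \psi(u)=\exp\Big(-\int_0^u\frac1\omega\Big),\qquad \omega=1-\lambda+\frac{\lambda r}\theta.$$
Now $A(0)=1-1/e$, and $A(1)=\beta_k(p)$ by (3). The function $A$ is continuous by dominated convergence. So it suffices to show that $A''(\lambda)\le0$ for $\lambda<1$.

Let $q=r/\theta-1$, $K(u)=\int_u^1\psi$ and $Q(u)=\int_0^u\omega^{-2}$. Differentiating twice in $\lambda$ gives
$$A''=\int_0^1\psi(u)\Big[\Big(\int_0^u\frac q{\omega^2}\Big)^2-2\int_0^u\frac{q^2}{\omega^3}\Big]du.$$
By Cauchy–Schwarz, the square is at most $Q(u)\int_0^uq^2/\omega^2$. Exchanging the order of integration,
$$A''\le\int_0^1\frac{q(u)^2}{\omega(u)^2}\Big[\int_u^1\psi Q-\frac{2K(u)}{\omega(u)}\Big]du.$$
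The bracket vanishes at $u=1$. Hence it is enough to prove
$$-(2K/\omega)'\ge\psi Q,\tag{7}$$
where primes now denote derivatives in $u$.

The function $\omega$ is positive, concave and nonincreasing. Since $(\psi\omega)'=-\psi(1+|\omega'|)$ and $|\omega'|$ is nondecreasing, we have $\psi\omega\ge(1+|\omega'|)K$. Therefore
$$-\Big(\frac{2K}\omega\Big)'=\frac{2\psi}\omega-\frac{2K|\omega'|}{\omega^2}\ge\frac{2\psi}{\omega(1+|\omega'|)}.$$
Bounding $\omega$ from below by its chord on $[0,u]$ gives $Q(u)\le u/(\omega(0)\omega(u))$. Thus (7) follows from $2\omega(0)\ge1+|\omega'|$. This last inequality holds because $|\omega'|\le\lambda/\theta$ and
$$2\omega(0)-1-\lambda/\theta=1-2\lambda+\lambda/\theta\ge1-\lambda\ge0.\qquad\square$$

## A.2 Proof of Lemma 3.4

Order the labels so that $x_1\le\dots\le x_k$. Primes now denote derivatives in $s$, so $\sum_iy_i'=1$. Put
$$N=c+t,\qquad T=\ln(N/c),\qquad a_i=s-y_i-\rho\gamma,\qquad R=1+\rho\gamma-s.$$
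Thus $b_i=(a_i)_+$ and $a_i=(1-y_i)-R$. Since $(c+1)/c\le e$, we have $T\le1$ and $M/N\le e^{1-T}-1$.

**Two properties of the curve.** First,
$$1-y_i\le e^{-x_iT},\quad\text{with equality while $i$ is unblocked.}\tag{8}$$
Indeed, before $t$ is frozen, (5) reads $N\,dy_i=x_i[(1-y_i)\,dN+d(Mb_i)]$. Hence
$$N^{x_i}(1-y_i)=c^{x_i}-x_i\int N^{x_i-1}\,d(Mb_i).$$
The integral is zero while $i$ is unblocked. It is always non-negative, by integration by parts, because $N^{x_i-1}$ is nonincreasing and $Mb_i\ge0$ starts at zero. After $t$ is frozen, only blocked coordinates change, and they increase. This proves (8).

Second, let $j<l$. By (8), label $j$ is blocked no later than label $l$. While only $j$ is blocked, $a_j\ge0>a_l$. Once both are blocked, the formula $y_i'=x_i(Rt'+M)/(N+x_iM)$ gives $y_j'\le y_l'$. So $y_j\le y_l$ throughout, and $b_j-b_l$ is nondecreasing.

**Reduction to pairs of labels.** Define $\bar\varphi$ like $\varphi_i$, but with $s/k$ in place of $y_i$ and $\bar b=(\theta s-\rho\gamma)_+$ in place of $b_i$. Since $1-s/k-\bar b=\bar r$, the derivative of $\Phi+\bar\varphi$ is $h/\rho+h'\bar r-h/k=0$. Thus $\Phi+\bar\varphi=1$, and we must show that $\sum_i(x_i/\rho)\varphi_i\le\bar\varphi$.

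Integration by parts gives $\varphi_i=h(1-y_i)+\int_0^s|h'|\,b_i$, and likewise for $\bar\varphi$. The mean of the $y_i$ is $s/k$, and the mean of the $a_i$ is $\theta s-\rho\gamma$. Moreover,
$$\sum_i(a_i)_+-\Big(\sum_ia_i\Big)_+=\min\Big\{\sum_i(a_i)_+,\ \sum_i(-a_i)_+\Big\}\le\sum_{j<l}\mu_{jl},$$
where $\mu_{jl}=\min\{(a_j)_+,(-a_l)_+\}$. Only pairs $j<l$ are needed because $a_1\ge\dots\ge a_k$. Hence
$$\frac1k\sum_i\varphi_i-\bar\varphi\le\frac1k\sum_{j<l}\int_0^s|h'|\,\mu_{jl}.\tag{9}$$
We also have the identity
$$\frac1k\sum_i\varphi_i-\sum_i\frac{x_i}\rho\varphi_i=\frac1k\sum_{j<l}\frac{x_l-x_j}\rho(\varphi_j-\varphi_l).\tag{10}$$
Since $y_l-y_j\ge b_j-b_l$,
$$\varphi_j-\varphi_l\ge h(b_j-b_l)+\int_0^s|h'|(b_j-b_l)=\int_0^sh\,d(b_j-b_l).$$
Comparing (9) with (10), it suffices to prove, almost everywhere,
$$|h'|\,\mu_{jl}\le\frac{x_l-x_j}\rho\,h\,(b_j-b_l)'.\tag{11}$$
The right side is non-negative. The left side vanishes unless $j$ is blocked and $l$ is not, so assume this from now on. Then $(b_j-b_l)'=1-y_j'$.

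**The left side of (11).** Since $j$ is blocked, $R\le1$. Also $\bar r\ge\min\{1-\rho/k,R\}\ge(1-\rho/k)R$. Therefore $|h'|\le h/(\rho R)$.

Next, $\mu_{jl}/R$ is the minimum of $(1-y_j)/R-1$ and $1-(1-y_l)/R$. The first decreases in $R$ and the second increases, so the minimum is at most their common value at the crossing point. Together with (8), this gives
$$\frac{\mu_{jl}}R\le\frac{(1-y_j)-(1-y_l)}{(1-y_j)+(1-y_l)}\le\tanh\frac{(x_l-x_j)T}2\le\frac{(x_l-x_j)T}2.$$
It remains to show that $1-y_j'\ge T/2$.

**The right side of (11).** By (5),
$$Ny_j'=x_jRt'+x_jM(1-y_j'),\qquad Ny_l'=x_l(1-y_l)t'.$$
The function $\xi\mapsto\xi e^{-\xi T}$ is nondecreasing on $[0,1]$, because $T\le1$. So (8) gives
$$x_jR\le x_j(1-y_j)\le x_je^{-x_jT}\le x_le^{-x_lT}=x_l(1-y_l).$$
Using $y_l'\le1-y_j'$ and $x_j\le1/2$, we obtain $Ny_j'\le(N+M/2)(1-y_j')$. Hence
$$1-y_j'\ge\frac1{2+M/(2N)}\ge\frac2{3+e^{1-T}}\ge\frac T2,$$
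where the last step uses $T\le1$ and $Te^{1-T}\le1$. This proves (11). $\square$

# B Proof of Theorem 4.1

**Implementation.** By (1), both potentials are expectations of random variables in $[0,enU]$ that can be sampled in polynomial time. We estimate them within $\epsilon U/(8n)$, with high probability, and accept a swap when its estimated gain exceeds $\epsilon U/(2n)$. After $O(n^2/\epsilon)$ swaps we reach a solution $\boldsymbol s$ at which no $\ell$-swap gains more than $\epsilon U/n$.

**A family of swaps.** We use the path decomposition of [5]. Split label $i$ into $B_i$ copies, so that $\boldsymbol s$ and $\boldsymbol o$ become matchings in which common pairs use the same copy. Their symmetric difference consists of alternating paths and cycles.

For a component with between $1$ and $\ell$ edges of $\boldsymbol o$, take all those edges as one set $A$ of weight $1$. For a longer component, take every window $A$ of $\ell$ consecutive edges of $\boldsymbol o$, with weight $1/\ell$, including the truncated windows at the ends of a path. In each case let $R$ be the edges of $\boldsymbol s$ adjacent to $A$.

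Replacing $R$ by $A$ is an $\ell$-swap. Each pair of $\boldsymbol o\setminus\boldsymbol s$ is added with total weight $1$, and each pair of $\boldsymbol s\setminus\boldsymbol o$ is removed with total weight at most $1+1/\ell$. The weights sum to at most $n$, so the weighted sum of the gains is at most $\epsilon U$.

**The potential $\Psi_0$.** Take $\ell=\lceil1/\epsilon\rceil$. Since $p\le1/2$, the function $C\mapsto G(\mathbf 1_C)$ is defined on all subsets of $\boldsymbol s\cup\boldsymbol o$, and it is monotone submodular by (2). Order this union with $\boldsymbol s$ first, and let $\pi$ assign to each pair its marginal gain over its predecessors.

By submodularity, a swap gains at least $\pi(A)-\pi(R)$. Also $\pi(\boldsymbol o\setminus\boldsymbol s)\ge\mathrm{OPT}-f_p(\boldsymbol s)$ and $\pi(\boldsymbol s)\le f_p(\boldsymbol s)$. Summing over the swaps gives $\mathrm{OPT}\le(2+1/\ell)f_p(\boldsymbol s)+\epsilon U$, so the ratio is at least $1/2-\epsilon$.

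**The potential $\Psi_1$.** Take $\ell=\min\{\lfloor(2p)^{-1/2}\rfloor,\lceil1/\epsilon\rceil\}$, and let $w=\int_0^1e^t\,\nabla G(t\mathbf 1_{\boldsymbol s})\,dt$.

Suppose that at most $\ell$ empty blocks other than that of $v$ each receive mass at most $1$. By (1), $\partial_{v,i}G$ retains at least a $(1-p)^\ell$ fraction of its value, because with at least that probability none of those elements is selected. Combining this with (2), we get
$$\Psi_1\big((\boldsymbol s\setminus R)\cup A\big)-\Psi_1(\boldsymbol s\setminus R)\ge(1-p)^\ell w(A),\qquad \Psi_1(\boldsymbol s)-\Psi_1(\boldsymbol s\setminus R)\le(1-p)^{-\ell}w(R).$$
Summing over the swaps yields $w(\boldsymbol o)\le\Lambda(w(\boldsymbol s)+\epsilon U)$, where $\Lambda=(1+1/\ell)(1-p)^{-2\ell}$.

Let $\phi(t)=G(t\mathbf 1_{\boldsymbol s})$, so that $w(\boldsymbol s)=\int_0^1e^t\phi'$. The point $t\mathbf 1_{\boldsymbol s}+\mathbf 1_{\boldsymbol o}$ lies in the domain of $G$. Hence (2) gives $\mathrm{OPT}\le\phi(t)+\langle\nabla G(t\mathbf 1_{\boldsymbol s}),\mathbf 1_{\boldsymbol o}\rangle$. Integrating against $e^t$,
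$$(e-1)\mathrm{OPT}\le\int_0^1e^t\phi+w(\boldsymbol o)\le\Lambda\Big(\int_0^1e^t(\phi+\phi')+\epsilon U\Big)\le\Lambda\big(e\,f_p(\boldsymbol s)+\epsilon U\big).$$
Finally, $1/\Lambda\ge1-1/(\ell+1)-2p\ell\ge1-2\sqrt{2p}-\epsilon$. The ratio is therefore at least
$$\Big(1-\frac1e\Big)\big(1-2\sqrt{2p}-\epsilon\big)-\frac\epsilon e\ \ge\ 1-\frac1e-2\sqrt p-\epsilon.\qquad\square$$
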